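\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\K}{\mathcal K}
\newcommand{\Sr}{\mathcal S}
\newcommand{\U}{\mathcal U}
\newcommand{\hS}{\widehat{\mathcal S}}
\newcommand{\hU}{\widehat{\mathcal U}}
\newcommand{\tL}{\widetilde L}
\newcommand{\tC}{\widetilde C}
\newcommand{\tH}{\widetilde H}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Commuting prolongations for the de Rham complex\\ and homology of induced subcomplexes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Musy, Nicolas and Perrussel showed that every nodal partition of unity with prescribed supports has a local edge prolongation commuting with the gradient if and only if certain induced coarse graphs are connected. We extend this equivalence to the curl, the divergence and all higher degrees. For simplicial fine and coarse complexes, the prolongations can be built one degree after another, whatever the earlier choices, if and only if the coarse subcomplex attached to each fine $k$-simplex has no reduced homology in degree $k-1$. We also give exact criteria for tetrahedral meshes with arbitrary coarse cells, and for polytopal meshes with simplicial coarse cells. Finally, on sufficiently fine quasi-uniform simplicial meshes of a Lipschitz polyhedron, every such family with bounded rows and supports of size $O(h)$ yields a two-level method for the model $H(\mathrm{curl})$ and $H(\mathrm{div})$ problems, with natural boundary conditions, that converges uniformly in $h$ and in the constant mass coefficient.

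\medskip
\noindent\textbf{Résumé. Prolongements commutants pour le complexe de de Rham et homologie des sous-complexes induits.}
Pour des complexes simpliciaux, nous caractérisons par une condition homologique locale la possibilité de construire degré par degré, quels que soient les choix antérieurs, des prolongements à supports imposés qui commutent avec la dérivée extérieure. Des variantes traitent certaines cellules non simpliciales.
\end{abstract}

\section*{Version française abrégée}

Le critère de connexité de \cite{MNP} ne concerne que le gradient. Nous étudions les relations \eqref{eq:comm} en tout degré. À chaque cellule fine $\sigma$, de dimension $k$, correspond un sous-complexe grossier $\Sr^\sigma$. Dans le cas simplicial, toute famille compatible se prolonge au degré suivant si et seulement si tous les groupes $\tH_{k-1}(\Sr^\sigma)$ sont nuls (théorème~\ref{th:main}). Le point essentiel est la nécessité : les seconds membres du système local engendrent tous les cycles. Si l'on autorise à revenir sur le choix des fonctions d'arête, le problème cesse d'être local (proposition~\ref{pr:nodal}). Les deux dernières sections donnent les degrés de liberté disponibles puis, sous des hypothèses d'uniformité, une estimation de convergence à deux niveaux.

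\section{Introduction}

Lowest order nodal, edge, face and volume elements are linked by the gradient, the curl and the divergence, and multigrid methods such as Hiptmair's \cite{Hip} need these links on the coarse levels as well. In an algebraic method, the coarse functions of degree $k$ are defined from the fine basis $(\lambda_\sigma)$, indexed by the $k$-cells of the mesh, through a prolongation matrix:
\begin{equation}\label{eq:coarse}
\lambda^H_\rho=\sum_\sigma (P_k)_{\sigma\rho}\,\lambda_\sigma .
\end{equation}
Let $G^h_k$ and $G^H_k$ be the fine and coarse incidence matrices between $(k+1)$-cells and $k$-cells. The coarse incidence matrices represent the derivatives of the coarse functions when
\begin{equation}\label{eq:comm}
G^h_{k-1}P_{k-1}=P_k\,G^H_{k-1},\qquad k=1,2,\dots
\end{equation}

For $k=1$, Reitzinger and Schöberl \cite{RS} solved \eqref{eq:comm} with a piecewise constant $P_0$. Musy, Nicolas and Perrussel \cite[Proposition 2.3]{MNP} proved that a locally supported $P_1$ exists for every partition of unity $P_0$ with given supports if and only if a coarse subgraph attached to each fine edge is connected. The recent method of Tuminaro and Glusa \cite{TG} enforces this same connectivity before minimising an energy. In higher degrees, particular solutions are known. They come from aggregation and smoothing \cite{BO}, from element agglomeration \cite{PV}, or from Whitney's formula applied to a partition of unity (see \cite{Kin}, and \cite{BDV} for edges). We know of no necessary and sufficient condition on a prescribed coarse complex for $k\ge2$.

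Theorem~\ref{th:main} gives such conditions, for the property that $P_k$ exists whichever $P_0,\dots,P_{k-1}$ were chosen. This is the property needed when each prolongation is optimised in turn. The conditions are explicit for simplicial meshes of dimension at most three with any coarse complex, and for polytopal meshes of any dimension with a simplicial coarse complex. One could instead fix only $P_0$ and leave all other choices free. We show that this weaker property is not local, even in the plane.

In the simplicial case, sufficiency is the classical acyclic carrier argument \cite[\S13]{Mun}. A condition of the same form is the hypothesis of the homological Hall theorems \cite{Mes,MM,Wdo}. Our main contribution is necessity, obtained by determining exactly which cycles arise as obstructions. The tool is the usual zigzag in a double complex \cite{BT}.

It is remarked in \cite{MNP} that commutativity by itself does not ensure an efficient method. Two-level bounds are known for particular edge prolongations: variants of \cite{RS} without mass term \cite{NP}, and an approximate ideal interpolation under a smoothing assumption \cite{Shen}. Both works also treat coefficient jumps, which we do not. For constant coefficients and quasi-uniform meshes, Theorem~\ref{th:two} gives a uniform two-level bound for \emph{every} bounded local solution of \eqref{eq:comm}, in $H(\mathrm{div})$ as well as $H(\mathrm{curl})$.

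\section{Notation and statement of the results}

The fine complex $\K$ is a finite complex of oriented convex polytopes meeting along common faces. Any finite simplicial complex is allowed. Chains have real coefficients, and $[\sigma:\tau]$ is the coefficient of $\tau$ in $\partial\sigma$.

The coarse complex $\Sr$ need not be geometric. It consists of finitely many cells, graded by dimension, with a boundary operator such that $\partial\partial=0$. Its cells of dimension $0$ and $1$ form a loopless digraph with the usual boundary. Each cell $\rho$ has a nonempty set of nodes $V(\rho)$, the obvious one for a node or an edge, and $[\rho':\rho]\ne0$ implies $V(\rho)\subset V(\rho')$. For instance, a coarse face may be attached along any cycle of the coarse graph.

Homology is reduced: a $0$-cycle is a $0$-chain whose coefficients sum to zero. We write $Z_j(X)$ for the space of $j$-cycles of $X$ and $\tH_j(X)$ for its quotient by the boundaries. For $j\geq0$, both vanish if $X$ is empty.

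As in \cite{MNP}, each coarse node $n$ comes with a set $L_n$ of fine nodes, and $\tL_p=\{n: p\in L_n\}$ is nonempty for every fine node $p$. For a fine cell $\sigma$, put
\begin{equation}
\tC_\sigma=\bigcup_{p\text{ vertex of }\sigma}\tL_p,\qquad
\Sr^\sigma=\{\rho\in\Sr: V(\rho)\subset\tC_\sigma\},\qquad
\U^\sigma=\bigcup_{\tau\subsetneq\sigma}\Sr^\tau .
\end{equation}
The induced subcomplexes $\Sr^\sigma$ increase with $\sigma$. The constraints on the prolongations are
\begin{equation}\label{eq:supp}
\sum_n (P_0)_{pn}=1\quad\text{for all }p,\qquad\qquad
\rho\notin\Sr^\sigma\implies (P_j)_{\sigma\rho}=0 .
\end{equation}
For $j=0,1$, they are exactly those imposed in \cite{MNP} on $\alpha=P_0$ and $\beta=P_1$. We call $(P_0,\dots,P_k)$ a \emph{compatible family of degree $k$} if it satisfies \eqref{eq:comm} and \eqref{eq:supp} up to degree $k$. As in \cite{MNP}, the coarse functions are not required to be linearly independent. We study the property
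\begin{itemize}
\item[$(E_m)$] for $k=1,\dots,m$, every compatible family of degree $k-1$ extends to one of degree $k$.
\end{itemize}
By convention $(E_0)$ always holds.

When $\Sr$ is simplicial, we also use an unfolded copy $\hS^\sigma$ of $\Sr^\sigma$. Its vertices are the pairs $(p,n)$ with $p$ a vertex of $\sigma$ and $n\in\tL_p$. A set of pairs is a simplex when its image under $\pi(p,n)=n$ is a simplex of $\Sr$. We put $\hU^\sigma=\bigcup_{\tau\subsetneq\sigma}\hS^\tau$. The following standard fact applies to $\pi:\hS^\sigma\to\Sr^\sigma$.

\begin{lemma}\label{le:dup}
Let $\pi$ map the vertices of a simplicial complex $X$ onto those of a simplicial complex $Y$, so that a set is a simplex of $X$ if and only if its image is a simplex of $Y$. Then the chain map $\pi_\#$ is onto and induces isomorphisms in homology. Every cycle in $\ker\pi_\#$ is the boundary of a chain in $\ker\pi_\#$.
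\end{lemma}

\begin{proof}
Any right inverse $\iota$ of $\pi$ on vertices is simplicial. For each simplex $s$ of $X$, the set $s\cup\iota\pi(s)$ is a simplex. Hence $\iota\pi$ is contiguous to the identity and induces the identity in homology. The last assertion follows from the long exact sequence.
\end{proof}

Here is the main result.

\begin{theorem}\label{th:main}
Let $m\ge1$. In each condition below, $\sigma$ ranges over the fine $k$-cells with $1\le k\le m$.
\begin{enumerate}
\item[(a)] Suppose that these cells are simplices, and that every coarse $j$-cell with $j\le m-1$ has at most $j+1$ nodes (for instance, $\Sr$ is simplicial). Then $(E_m)$ holds if and only if
\begin{equation}\label{eq:crit}
\tH_{k-1}(\Sr^\sigma)=0\quad\text{for all }\sigma .
\end{equation}
\item[(b)] Suppose that these cells are simplices, and assume the bound on the number of nodes only for $j\le m-2$. Then $(E_m)$ holds if and only if, for all $\sigma$, every $(k-1)$-cycle of $\U^\sigma$ bounds in $\Sr^\sigma$.
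\item[(c)] Suppose that $\Sr$ is simplicial, $\K$ being arbitrary. Then $(E_m)$ holds if and only if, for all $\sigma$, the map $\tH_{k-1}(\hU^\sigma)\to\tH_{k-1}(\Sr^\sigma)$ induced by $\pi$ is zero.
\item[(d)] For arbitrary $\K$ and $\Sr$, $(E_m)$ holds on $\K$ if and only if it holds on each closed cell $\sigma$ separately, with the same $\Sr$ and the same sets $\tL_p$.
\end{enumerate}
\end{theorem}

For $m=1$ the assumptions of (a) always hold, and we recover the criterion of \cite{MNP}. The assumption on $\Sr$ is automatic in (a) for $m=2$ and in (b) for $m=3$. The theorem therefore settles the gradient, curl and divergence relations on tetrahedral meshes for all coarse complexes.

Three examples, each with a single closed fine cell, separate the conditions.
\begin{itemize}
\item Take a triangle with sets $\tL_p$ equal to $\{1\},\{2\},\{3,4\}$, and let $\Sr$ be the cycle $1234$. Then $(E_1)$ holds and $(E_2)$ fails. Attaching a quadrilateral coarse face restores $(E_2)$.
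\item Take a tetrahedron $1234$ with $\tL_p=\{p\}$. Let $\Sr$ be the same tetrahedron with an extra face attached along the cycle $1234$. Then $(E_3)$ holds although $\tH_2(\Sr)\neq0$.
\item Take a square $1234$ with $\tL_p=\{p\}$. Let $\Sr$ be generated by the triangles $123$, $134$ and the edge $24$. Then $(E_2)$ holds although $\tH_1(\Sr)\ne0$.
\end{itemize}
Thus \eqref{eq:crit} cannot replace the conditions in (b) and (c).

The property $(E_1)$ has a second natural generalisation, which is implied by $(E_m)$:
\begin{itemize}
\item[$(N_m)$] every $P_0$ satisfying \eqref{eq:supp} belongs to some compatible family of degree $m$.
\end{itemize}

\begin{proposition}\label{pr:nodal}
\begin{enumerate}
\item[(a)] If $\tH_j(\Sr^\tau)=0$ for all fine $j$-cells $\tau$ with $1\le j\le m-1$, then $(N_m)$ is equivalent to $(E_m)$.
\item[(b)] For every odd $N\ge3$, there are a planar strip $\K$ of $N$ triangles, a simplicial complex $\Sr$ and supports with $|L_n|\le3$, $|\tL_p|\le2$, such that $(N_2)$ holds on every proper subcomplex of $\K$, while $\K$ has no compatible family of degree $2$.
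\end{enumerate}
\end{proposition}

By (b), checking $(N_2)$ on all patches of a fixed size does not suffice to establish it on the mesh.

\section{The steps of the proof}

\textbf{First step: reduction to one cell.}
We read the row $\sigma$ of $P_k$ as the chain $f(\sigma)=\sum_\rho(P_k)_{\sigma\rho}\,\rho$ and extend $f$ linearly. The support constraint says that $f(\sigma)$ is a $k$-chain of $\Sr^\sigma$, and the row $\sigma$ of \eqref{eq:comm} becomes
\begin{equation}\label{eq:row}
\partial f(\sigma)=f(\partial\sigma).
\end{equation}
A \emph{solution of weight $w\in\R$} on a subcomplex of $\K$ assigns such a chain to each of its cells, so that the coefficients of each $f(p)$ sum to $w$ and \eqref{eq:row} holds in positive dimensions. The solutions of all weights form a vector space. Compatible families of degree $k$ are the solutions of weight $1$ on the $k$-skeleton.

For a fine $k$-cell $\sigma$ with $k\ge1$, define
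\begin{align*}
O^\sigma&=\{f(\partial\sigma): f\text{ is a solution, of any weight, on the proper faces of }\sigma\},\\
R^\sigma&=\{f(\partial\sigma): f\text{ is a compatible family of degree }k-1\text{ on }\K\}.
\end{align*}
The set $O^\sigma$ is a vector space, and
\begin{equation}\label{eq:incl}
R^\sigma\subset O^\sigma\subset Z_{k-1}(\U^\sigma).
\end{equation}
Indeed, $\partial f(\partial\sigma)=f(\partial\partial\sigma)=0$ if $k\ge2$, and the coefficients of $f(\partial\sigma)$ sum to $w-w=0$ if $k=1$.

\begin{lemma}\label{le:local}
Property $(E_m)$ holds if and only if every element of $O^\sigma$ bounds in $\Sr^\sigma$, for all $\sigma$ with $1\le\dim\sigma\le m$. Moreover, if $(E_{k-1})$ holds and $\dim\sigma=k$, then $R^\sigma$ spans $O^\sigma$.
\end{lemma}

\begin{proof}
Once the rows of lower degree are given, the equations \eqref{eq:row} for different $k$-cells are independent. So the condition is sufficient, by \eqref{eq:incl}.

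Suppose that the condition holds in dimensions less than $k$, and let $f$ be a solution of weight $w$ on the proper faces of a $k$-cell $\sigma$. We extend $f$ to the $(k-1)$-skeleton of $\K$. At a new vertex $p$, put $f(p)=w\,n$ for some $n\in\tL_p$. Treat the other new cells $\tau$ by increasing dimension: $f(\partial\tau)$ lies in $O^\tau$, so \eqref{eq:row} can be solved in $\Sr^\tau$.

The same procedure, started from the empty subcomplex, gives a compatible family $f^0$ of degree $k-1$. Then $f^1=f+(1-w)f^0$ has weight $1$, and
\[
f(\partial\sigma)=f^1(\partial\sigma)-(1-w)f^0(\partial\sigma).
\]
Hence $R^\sigma$ spans $O^\sigma$. If $(E_k)$ holds, every element of $R^\sigma$ bounds in $\Sr^\sigma$, and so does every element of $O^\sigma$. Both assertions follow by induction on $k$.
\end{proof}

The space $O^\sigma$ depends only on the data on the closed cell $\sigma$. This proves part (d) of the theorem. For the other parts, we compute $O^\sigma$.

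\medskip
\noindent\textbf{Second step: realisation of a given cycle.}
We now solve \eqref{eq:comm} by columns, from the highest degree down. Fix a fine $k$-cell $\sigma$ with $k\geq1$. For $\rho\in\Sr^\sigma$, let
\[
\Delta_\rho=\{\tau\text{ face of }\sigma:\ \rho\notin\Sr^\tau\}.
\]
This is the subcomplex of $\sigma$ on which the column $\rho$ must vanish. If $[\rho':\rho]\neq0$, then $\Delta_\rho\subset\Delta_{\rho'}$.

\begin{lemma}\label{le:descent}
Suppose that $\tH_j(\Delta_\rho)=0$ for every $j$-cell $\rho$ of $\Sr^\sigma$ with $0\le j\le k-2$. Then $O^\sigma=Z_{k-1}(\U^\sigma)$.
\end{lemma}

\begin{proof}
Let $z=\sum z_\rho\,\rho\in Z_{k-1}(\U^\sigma)$, and let $\delta$ be the coboundary operator of the closed cell $\sigma$. For each $j$-cell $\rho$ of $\Sr^\sigma$ with $j\le k-1$, we construct a $j$-cochain $u_\rho$ on $\sigma$ which vanishes on $\Delta_\rho$ and satisfies
\begin{equation}\label{eq:col}
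u_\rho(\partial\sigma)=z_\rho\quad(j=k-1),\qquad\qquad
\delta u_\rho=\sum_{\rho'}[\rho':\rho]\,u_{\rho'}\quad(j\le k-2).
\end{equation}
The sum runs over the $(j+1)$-cells of $\Sr^\sigma$.

Let $j=k-1$. If $z_\rho=0$, take $u_\rho=0$. Otherwise $\rho\in\Sr^\tau$ for some facet $\tau$ of $\sigma$. Put $u_\rho(\tau)=[\sigma:\tau]z_\rho$, and $u_\rho=0$ on the other facets.

Let $j\le k-2$, the cochains of higher degree being known. Call $v$ the right-hand side of the second equation in \eqref{eq:col}. It vanishes on $\Delta_\rho$, because $\Delta_\rho\subset\Delta_{\rho'}$ in each nonzero term. It is also a cocycle. For $j=k-2$, the number $\delta v(\sigma)$ is the coefficient of $\rho$ in $\partial z=0$. For $j<k-2$,
\[
\delta v=\sum_{\rho''}\Big(\sum_{\rho'}[\rho'':\rho'][\rho':\rho]\Big)u_{\rho''}=0 .
\]
As $\sigma$ is contractible, $v=\delta y$ for a $j$-cochain $y$. The restriction of $y$ to $\Delta_\rho$ is a cocycle, and the reduced real cohomology of $\Delta_\rho$ vanishes in degree $j$ by assumption.
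\begin{itemize}
\item If $j\ge1$, then $y=\delta y'$ on $\Delta_\rho$. We extend $y'$ by zero and take $u_\rho=y-\delta y'$.
\item If $j=0$, then $y$ is constant on $\Delta_\rho$. We subtract this constant from $y$ to obtain $u_\rho$.
\end{itemize}

For a proper face $\tau$ of dimension $j$, put $f(\tau)=\sum_{\dim\rho=j}u_\rho(\tau)\,\rho$. This chain lies in $\Sr^\tau$. Equations \eqref{eq:col} say that $f(\partial\sigma)=z$ and that $f$ satisfies \eqref{eq:row} on the proper faces. For each edge $i$ of $\sigma$, the chain $f(\partial i)$ equals $z$ if $k=1$ and $\partial f(i)$ if $k\ge2$, so its coefficients sum to zero. The graph of $\sigma$ is connected, hence all the $f(p)$ have the same coefficient sum. Thus $z\in O^\sigma$. The other inclusion is \eqref{eq:incl}.
\end{proof}

\noindent\textbf{Third step: fine simplices.}
A union $X$ of $a\ge1$ closed faces of a simplex, empty faces being allowed, satisfies $\tH_i(X)=0$ for $i\ge a-1$. This is clear for $a=1$. For $a\ge2$, write $X=X'\cup Y$, where $Y$ is the last face. Both $X'$ and $X'\cap Y$ are unions of $a-1$ faces, and the claim follows by induction from the Mayer--Vietoris sequence
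\[
\tH_i(X')\oplus\tH_i(Y)\to\tH_i(X)\to\tH_{i-1}(X'\cap Y).
\]

Let $\sigma$ be a $k$-simplex with $k\le m$. We have $\rho\notin\Sr^\tau$ if and only if $\tau$ has no vertex in $L_n$ for some $n\in V(\rho)$. So $\Delta_\rho$ is the union, over $n\in V(\rho)$, of the faces spanned by the vertices of $\sigma$ outside $L_n$. Under the assumption of (b), there are at most $j+1$ such faces when $\rho$ has dimension $j\le k-2$. Therefore $\tH_j(\Delta_\rho)=0$, and Lemmas~\ref{le:descent} and~\ref{le:local} give (b).

Under the assumption of (a), a $(k-1)$-cell $\rho$ of $\Sr^\sigma$ has at most $k$ nodes. For each of these nodes $n$, choose a vertex of $\sigma$ in $L_n$. The chosen vertices lie in a facet, so $\rho\in\U^\sigma$. Consequently
\begin{equation}\label{eq:all}
O^\sigma=Z_{k-1}(\U^\sigma)=Z_{k-1}(\Sr^\sigma),
\end{equation}
and (a) follows.

\medskip
\noindent\textbf{Fourth step: fine polytopes.}
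Let $\Sr$ be simplicial. By Lemma~\ref{le:local}, part (c) follows from the identity
\begin{equation}\label{eq:unf}
O^\sigma=\pi_\#Z_{k-1}(\hU^\sigma).
\end{equation}

Consider the closed cell $\sigma$ with the coarse complex $\hS^\sigma$ and the supports $L_{(p,n)}=\{p\}$. Its induced subcomplexes are the $\hS^\tau$. We check the assumption of Lemma~\ref{le:descent} for these data. Given a simplex $\rho$ of $\hS^\sigma$, let $F$ be the smallest face of $\sigma$ containing the first components of its vertices. Then $\Delta_\rho$ consists of the faces that do not contain $F$.

If $F=\sigma$, then $\Delta_\rho$ is a $(k-1)$-sphere, which has no reduced homology in degrees at most $k-2$. If $F\neq\sigma$, take $x$ in the relative interior of $F$. Then $\Delta_\rho$ is the union of the facets that miss $x$. Pushing each point along the ray issued from $x$, up to the last point of $\sigma$ on this ray, is a deformation retraction of $\sigma\setminus\{x\}$ onto $\Delta_\rho$. Since $x$ is a boundary point, $\sigma\setminus\{x\}$ is star-shaped about any interior point. So $\Delta_\rho$ is contractible.

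By Lemma~\ref{le:descent}, every $\hat z\in Z_{k-1}(\hU^\sigma)$ equals $\hat f(\partial\sigma)$ for a solution $\hat f$ of the unfolded problem on the proper faces. Then $\pi_\#\hat f$ is a solution of the original problem, so $\pi_\#\hat z\in O^\sigma$.

Conversely, let $f$ be a solution on the proper faces of $\sigma$. We lift it by increasing dimension. At a vertex $p$, replace each node $n$ in $f(p)$ by $(p,n)$. For a proper face $\tau$ of positive dimension, choose a chain $y$ of $\hS^\tau$ with $\pi_\#y=f(\tau)$. The cycle $\partial y-\hat f(\partial\tau)$ lies in $\ker\pi_\#$. By Lemma~\ref{le:dup}, it equals $\partial y'$ for a chain $y'$ of $\hS^\tau$ with $\pi_\#y'=0$. Put $\hat f(\tau)=y-y'$. We obtain a solution with $\pi_\#\hat f=f$, and $\hat f(\partial\sigma)\in Z_{k-1}(\hU^\sigma)$ by \eqref{eq:incl}. This proves \eqref{eq:unf} and completes the proof of Theorem~\ref{th:main}.\qed

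\medskip
\noindent\textbf{Fifth step: proof of Proposition~\ref{pr:nodal}.}
(a) Assume $(N_m)$. Let $f$ be compatible of degree $k-1$, with $k\le m$, and let $f'$ be compatible of degree $m$ with the same $P_0$. Put $T(p)=0$ on vertices. For $j=1,\dots,k-1$ and each fine $j$-cell $\tau$, choose a $(j+1)$-chain $T(\tau)$ of $\Sr^\tau$ with
\[
\partial T(\tau)=f(\tau)-f'(\tau)-T(\partial\tau).
\]
This is possible because the right-hand side is a cycle, by induction, and $\tH_j(\Sr^\tau)=0$. For a $k$-cell $\sigma$, the chain $f(\sigma)=f'(\sigma)+T(\partial\sigma)$ lies in $\Sr^\sigma$ and solves \eqref{eq:row}.

(b) The fine vertices are $p=0,\dots,N+1$, placed at $(p,(-1)^p)$. The triangles are $t_i=\{i-1,i,i+1\}$ for $1\le i\le N$. The interior edges are $e_i=\{i,i+1\}=t_i\cap t_{i+1}$ for $1\le i\le N-1$. Define sets of colours by
\[
A_0=\{1\},\quad A_{N+1}=\{2\},\quad A_p=\{3\}\ \text{for odd }p,\quad A_p=\{1,2\}\ \text{for the other even }p,
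\]
and put $\tL_p=A_p\times\{\lfloor p/6\rfloor\}$. The simplices of $\Sr$ are the subsets of the sets $\tC_\sigma$ that use at most two colours. The colour map $\pi$ sends $\Sr$ to the hollow triangle $\Theta$ on $\{1,2,3\}$.

By Lemma~\ref{le:dup}, $\pi$ identifies the homology of $\Sr^\sigma$ with that of the subgraph of $\Theta$ induced by the colours of $\sigma$. So every $\Sr^\sigma$ is connected, and $(E_1)$ holds. Interior edges carry all three colours. Hence $\tH_1(\Sr^e)\to\tH_1(\Sr^t)$ is an isomorphism whenever $e$ is an interior edge of the triangle $t$.

Suppose that $f$ is compatible of degree $2$ on $\K$, and let $c$ be the sum of the coherently oriented triangles. Since $\Theta$ has no $2$-cell, $\pi_\#f(\partial c)=\partial\pi_\#f(c)=0$. However, $\{0,1\}$ is the only boundary edge that carries both colours $1$ and $3$, and \eqref{eq:row} forces its image under $\pi_\#f$ to be the edge $13$, up to sign. So the coefficient of $13$ in $\pi_\#f(\partial c)$ is $\pm1$, a contradiction.

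A proper subcomplex omits some triangle $t_l$. Extend its matrix $P_0$ to all the vertices of $\K$, and take any compatible $P_1$. For $i=1,\dots,l-1$ in turn, add to $f(e_i)$ a cycle of $\Sr^{e_i}$ which makes $f(\partial t_i)$ bound in $\Sr^{t_i}$. For $i=N,\dots,l+1$ in turn, do the same with $f(e_{i-1})$. These changes preserve compatibility in degree $1$, and none affects a triangle already treated. Then \eqref{eq:row} can be solved on every triangle other than $t_l$.\qed

\section{Construction of the coarse functions}

Under $(E_m)$, all compatible families are obtained by solving the local systems \eqref{eq:row} by increasing degree. The row $f(\sigma)$ is the solution of least Euclidean norm plus an arbitrary element of $Z_k(\Sr^\sigma)$. Such cycles can be used to minimise an energy, as proposed for edges in \cite{MNP,TG}, with no risk of blocking a later degree. Identity \eqref{eq:all} also shows that failure, when it occurs, is generic, and it gives the exact stability constant of each system. We write $|\cdot|$ for the Euclidean norm of the coefficients.

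\begin{proposition}\label{pr:quant}
Make the assumptions of Theorem~\ref{th:main}(a), and let $\sigma$ be a fine $k$-cell with $1\le k\le m$.
\begin{enumerate}
\item[(a)] If \eqref{eq:crit} holds, the compatible families of degree $m$ form an affine space of dimension $\sum_{j=0}^m\sum_{\dim\tau=j}\dim Z_j(\Sr^\tau)$.
\item[(b)] Suppose that \eqref{eq:crit} holds and $Z_{k-1}(\Sr^\sigma)\neq0$. Let $\mu_\sigma$ be the smallest positive singular value of $\partial$ on the $k$-chains of $\Sr^\sigma$. The row of least norm satisfies $|f(\sigma)|\le\mu_\sigma^{-1}|f(\partial\sigma)|$, and no smaller constant is valid for all compatible families of degree $k-1$.
\item[(c)] Suppose that $(E_{k-1})$ holds and $b=\dim\tH_{k-1}(\Sr^\sigma)>0$. Among the compatible families of degree $k-1$, those that extend to degree $k$ form either the empty set or an affine subspace of codimension at least $b$.
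\end{enumerate}
\end{proposition}

\begin{proof}
Part (a) follows from the description of the rows above. In (b) and (c), the affine space $R^\sigma$ spans $Z=Z_{k-1}(\Sr^\sigma)$, by Lemma~\ref{le:local} and \eqref{eq:all}.

In (b), $Z$ is the range of $\partial$, and $\mu_\sigma^{-1}$ is the norm of the pseudo-inverse on $Z$. The set $R^\sigma$ is either $Z$ or an affine hyperplane of $Z$ missing $0$. In both cases the real multiples of its elements are dense in $Z$, so the constant is optimal.

In (c), the extendable families are the projection of the solution set of a linear system. They are zeros of the affine map $f\mapsto[f(\partial\sigma)]\in\tH_{k-1}(\Sr^\sigma)$, whose image spans this space. If the map has a zero, its image is a linear subspace. It is then onto, and its zero set has codimension $b$.
\end{proof}

\section{Two-level convergence}

Let $\Omega\subset\R^D$ be a bounded Lipschitz polyhedron, and let $\K$ belong to a shape-regular, quasi-uniform family of simplicial meshes of $\Omega$, with maximal diameter $h$. For $0\le k\le D-1$, let $W^k$ be the space of Whitney $k$-forms, with no essential boundary condition. We identify $u\in W^k$ with the cochain $u(\sigma)=\int_\sigma u$, so that $u=\sum u(\sigma)\lambda_\sigma$ and $\dd u(c)=u(\partial c)$. For a constant $\varepsilon>0$, put
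\[
a(u,v)=(\dd u,\dd v)_{L^2}+\varepsilon\,(u,v)_{L^2},\qquad \|u\|_a^2=a(u,u).
\]
For $D=3$, the cases $k=1$ and $k=2$ are the $H(\mathrm{curl})$ and $H(\mathrm{div})$ problems.

The method uses the following subspaces $W_i$ of $W^k$: the span of the coarse functions \eqref{eq:coarse}, the lines $\R\lambda_\sigma$ with $\dim\sigma=k$, and, if $k\geq1$, the lines $\R\,\dd\lambda_\tau$ with $\dim\tau=k-1$. This amounts to an exact coarse solve combined with the smoother of \cite{Hip}. Let $Q_i$ be the $a$-orthogonal projector onto $W_i$.

\begin{theorem}\label{th:two}
Let $(P_0,\dots,P_k)$ be any compatible family. Suppose that each $L_n$ has diameter at most $Mh$, and that the rows of $P_0,\dots,P_k$ and of $G^H_0,\dots,G^H_{k-1}$ have $\ell^1$ norm at most $M$. There are $h_0>0$ and $C>1$, depending only on $\Omega$, $M$ and the mesh regularity constants, such that for all $h\le h_0$ and $\varepsilon>0$,
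\[
\operatorname{spec}\Big(\sum_iQ_i\Big)\subset[C^{-1},C],\qquad
\Big\|\prod_i(I-Q_i)\Big\|_a^2\le1-C^{-1},
\]
the product being taken in any order.
\end{theorem}

In particular, let $\Sr$ be simplicial and satisfy \eqref{eq:crit} up to degree $k$. Let $P_0\ge0$ satisfy \eqref{eq:supp}, with supports of diameter $O(h)$ and with $|\tL_p|$ bounded. Only finitely many complexes $\Sr^\sigma$ can then occur, up to isomorphism. The rows of least norm are therefore uniformly bounded, each is computed in a bounded number of operations, and the theorem applies to them.

\begin{proof}
Below, $C$ denotes constants with the stated dependence. A fine chain is \emph{controlled near $\sigma$} if its $\ell^1$ norm is at most $C$ and its support lies within distance $Ch$ of $\sigma$.

\emph{Local filling.} For small $h$, a cycle controlled near $\sigma$ is the boundary of a chain controlled near $\sigma$, with a larger constant. Indeed, $\overline\Omega$ is compact and locally bi-Lipschitz equivalent to a ball or a half-ball. So there are $r_0$ and $\Lambda$ such that, for $x\in\overline\Omega$ and $r\le r_0$, the set $\overline\Omega\cap B(x,r)$ contracts to a point within $\overline\Omega\cap B(x,\Lambda r)$. Take $x\in\sigma$ and $r=Ch$ such that $B(x,r)$ contains the cycle. The simplices contained in $B(x,\Lambda r+h)$ form a subcomplex covering $\overline\Omega\cap B(x,\Lambda r)$. The cycle bounds in this subcomplex in singular homology, hence in simplicial homology. The subcomplex has at most $C$ vertices, so only finitely many boundary matrices occur. Each has a right inverse on its range, and this gives the bound on the norm.

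We apply this fact in a number of successive rounds that depends only on $k$. This determines $h_0$.

\emph{A map from coarse to fine chains.} The coarse cells that belong to no $\Sr^\sigma$ give zero columns, and we discard them. The others form a subcomplex. For each remaining node $n$, choose a fine vertex $g(n)\in L_n$. If $\rho\in\Sr^\sigma$, every vertex $g(n)$ with $n\in V(\rho)$ is within $Mh$ of $\sigma$. In particular, all the cells $\sigma$ with $\rho\in\Sr^\sigma$ are within $Ch$ of each other.

By induction on $\dim\rho\le k$, the chain $g(\partial\rho)$ is a cycle controlled near these cells; here we use the bound on the rows of the $G^H_j$. Local filling gives a chain $g(\rho)$, controlled near the same cells, with $\partial g(\rho)=g(\partial\rho)$. By the bound on the rows of the $P_j$, the chain $gf(\sigma)$ is controlled near $\sigma$ for $\dim\sigma\leq k$.

\emph{A homotopy.} By induction on $\dim\sigma\le k$, we choose chains $T(\sigma)$, controlled near $\sigma$, such that
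\begin{equation}\label{eq:hom}
\partial T(\sigma)=\sigma-gf(\sigma)-T(\partial\sigma).
\end{equation}
The last term is absent for a vertex. Local filling applies because the right-hand side is a controlled cycle. For a vertex, this follows from the partition of unity. In higher dimensions, it follows from $\partial gf=gf\partial$ and from \eqref{eq:hom} on the faces of $\sigma$.

\emph{A stable splitting.} Evaluating $u\in W^k$ on \eqref{eq:hom} gives $u=u^H+v+\dd\psi$, where
\[
u^H=\sum_\rho u(g(\rho))\,\lambda^H_\rho,\qquad v(\sigma)=\dd u(T(\sigma)),\qquad \psi(\tau)=u(T(\tau)),
\]
and $\psi$ is absent if $k=0$. The matrices of $T$ have bounded entries and a bounded number of nonzero entries in each row and column. Hence $|v|\le C|\dd u|\le C|u|$ and $|\psi|\le C|u|$. By scaling, $\|w\|_{L^2}^2$ is uniformly equivalent to $h^{D-2j}|w|^2$ for Whitney $j$-forms $w$. Since $\dd\dd=0$, we obtain
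\begin{align*}
\sum_\sigma\|v(\sigma)\lambda_\sigma\|_a^2&\le Ch^{D-2k}(h^{-2}+\varepsilon)|v|^2
\le Ch^{D-2k}\big(h^{-2}|\dd u|^2+\varepsilon|u|^2\big)\le C\|u\|_a^2,\\
\sum_\tau\|\psi(\tau)\,\dd\lambda_\tau\|_a^2&\le C\varepsilon h^{D-2k}|\psi|^2\le C\|u\|_a^2 .
\end{align*}
The supports of the local functions have bounded overlap, so $\|v\|_a+\|\dd\psi\|_a\le C\|u\|_a$. The triangle inequality then gives $\|u^H\|_a\le C\|u\|_a$. We have shown that every $u\in W^k$ can be written as
\begin{equation}\label{eq:stable}
u=\sum_iu_i,\qquad u_i\in W_i,\qquad \sum_i\|u_i\|_a^2\le C\|u\|_a^2 .
\end{equation}

\emph{Conclusion.} The rest is the standard subspace correction argument \cite{Xu}. By \eqref{eq:stable},
\[
\|u\|_a^2=\sum_i a(Q_iu,u_i)\le C\Big(\sum_i a(Q_iu,u)\Big)^{1/2}\|u\|_a .
\]
This gives the lower spectral bound, and bounded overlap gives the upper one.

For the product, number the subspaces $1,\dots,J$ in the order of application. Put $e_0=u$, $y_i=Q_ie_{i-1}$ and $e_i=e_{i-1}-y_i$, so that $\sum\|y_i\|_a^2=\|u\|_a^2-\|e_J\|_a^2$. Split $e_J=\sum u_i$ as in \eqref{eq:stable}. Since $a(e_i,u_i)=0$,
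\[
\|e_J\|_a^2=-\sum_{i<l}a(y_l,u_i)\le C\Big(\sum_l\|y_l\|_a^2\Big)^{1/2}\|e_J\|_a .
\]
Here we used that there is a single coarse space, and that each line is $a$-orthogonal to all but $C$ of the other lines. Thus $\|e_J\|_a^2\le C^2(\|u\|_a^2-\|e_J\|_a^2)$, which gives the second bound.
\end{proof}

The constants depend on $M$, hence on the coarsening ratio. We make no claim of uniformity in the number of levels of a recursive method.

\begin{thebibliography}{99}
\small
\bibitem{BO} N. Bell, L. N. Olson, Algebraic multigrid for $k$-form Laplacians, Numer. Linear Algebra Appl. 15 (2008) 165--185.
\bibitem{BDV} T. Boonen, G. Deliége, S. Vandewalle, On algebraic multigrid methods derived from partition of unity nodal prolongators, Numer. Linear Algebra Appl. 13 (2006) 105--131.
\bibitem{BT} R. Bott, L. W. Tu, Differential Forms in Algebraic Topology, Springer, 1982.
\bibitem{Hip} R. Hiptmair, Multigrid method for Maxwell's equations, SIAM J. Numer. Anal. 36 (1998) 204--225.
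\bibitem{Kin} B. Kinch, B. Shaffer, E. Armstrong, M. Meehan, J. Hewson, N. Trask, Structure-preserving digital twins via conditional neural Whitney forms, arXiv:2508.06981.
\bibitem{Mes} R. Meshulam, The clique complex and hypergraph matching, Combinatorica 21 (2001) 89--94.
\bibitem{MM} F. Meunier, L. Montejano, Different versions of the nerve theorem and colourful simplices, J. Combin. Theory Ser. A 169 (2020) 105125.
\bibitem{Mun} J. R. Munkres, Elements of Algebraic Topology, Addison-Wesley, 1984.
\bibitem{MNP} F. Musy, L. Nicolas, R. Perrussel, Gradient-prolongation commutativity and graph theory, arXiv:math/0701505.
\bibitem{NP} A. Napov, R. Perrussel, Algebraic analysis of two-level multigrid methods for edge elements, Electron. Trans. Numer. Anal. 51 (2019) 387--411.
\bibitem{PV} J. E. Pasciak, P. S. Vassilevski, Exact de Rham sequences of spaces defined on macro-elements in two and three spatial dimensions, SIAM J. Sci. Comput. 30 (2008) 2427--2446.
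\bibitem{RS} S. Reitzinger, J. Schöberl, An algebraic multigrid method for finite element discretizations with edge elements, Numer. Linear Algebra Appl. 9 (2002) 223--238.
\bibitem{Shen} T. Shen, J. Brannick, R. Falgout, K. Kahl, J. Schroder, Nodal coarsening and approximate ideal interpolation for $H(\mathrm{curl})$ in algebraic multigrid, arXiv:2602.23613.
\bibitem{TG} R. Tuminaro, C. Glusa, A structure preserving H-curl algebraic multigrid method for the eddy current equations, arXiv:2506.08284.
\bibitem{Wdo} R. Wdowinski, Hall's theorem for reconfigurations and higher dimensional topological connectedness, arXiv:2511.04863.
\bibitem{Xu} J. Xu, Iterative methods by space decomposition and subspace correction, SIAM Rev. 34 (1992) 581--613.
\end{thebibliography}

\end{document}
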